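# No Trade-Off: How Many Parameters Can Mask Information Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Luo and Sellke (2024) measure a pruned model by adding its parameter count to the mutual information between its mask and the data, and they propose that either term can be exchanged for the other. We ask how many parameters a given amount of information buys when the pruned model must match the original on every distribution. We answer this exactly for every semialgebraic class of classifiers, and the answer does not depend on the amount.

Let $\tau$ be the number of independent thresholds the class contains. Any positive information budget suffices to prune to $\tau$ real parameters. No finite budget reaches $\tau-1$, at any sample size. For a fully connected ReLU network whose input and hidden layers have width at least five, we show that $\tau$ is exactly the number of connections. So for these networks, bounded information saves no parameter beyond those removed by rescaling.

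## 1 Introduction

A pruned model is fitted in two steps. A mask first selects a small class of functions, and training then selects a function in that class. The first step can be given one of three information budgets:

1. *None.* The mask ignores the data, and the surviving weights do all of the learning.
2. *Unlimited.* The mask can do all of the learning. A sufficiently wide random network has accurate subnetworks that need no training (Ramanujan et al., 2020; Malach et al., 2020).
3. *Finite.* The mask has mutual information at most $I$ with the sample, and $k$ parameters remain trainable.

Kumar et al. (2024) show that in the third regime, the Law of Robustness and the classical generalization bounds hold with roughly $k+I$ in place of the parameter count. They read this as a general principle that parameters and information can be traded, and they leave the optimal trade-off open.

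Their bounds say what a pair $(k,I)$ guarantees. They do not say which pairs can be achieved. If the two resources were interchangeable, a larger $I$ would permit a smaller $k$, giving a curve between the first two regimes. We compute this curve for distribution-free classification and find that it is flat on $0<I<\infty$.

## 2 Related Work

**Effective parameter count.** Kumar et al. (2024) build on the Law of Robustness (Bubeck & Sellke, 2021) and the information bound of Xu & Raginsky (2017). Our question comes from their Appendix C, where a data-dependent index selects one of many classes of small VC dimension. The law has since been extended to unbounded weights (Shmalo, 2026) and log-concave covariates (Peter, 2026). Those results concern the capacity needed to fit noise smoothly.

**Learning with little information.** To our knowledge, earlier work treats only $k=0$, where the output is essentially a single hypothesis. Proper consistent learners of thresholds need unbounded information (Bassily et al., 2018), and Nachum et al. (2018) prove a direct sum version for products of thresholds. Livni & Moran (2020) give a related impossibility for improper learners. Conversely, finite Littlestone dimension makes bounded information sufficient (Pradeep et al., 2022). This parallels the theory of private learning (Alon et al., 2019; Bun et al., 2020), where products of thresholds also give sample complexity lower bounds (Dharangutte & Sanyal, 2026).

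These results do not determine what happens when a whole parametric class is returned and then trained freely. We take the use of Ramsey's theorem from Alon et al., and random branches from Fioravanti et al. (2024). The idea of controlling entropy by returning only repeated objects is from Pradeep et al.

**Counting real parameters.** A semialgebraic class with $k$ parameters has $O(N^k)$ labelings of $N$ points (Warren, 1968; Pollack & Roy, 1993). Sauermann (2021) shows that such bounds are sharp when strict inequalities distinguish all parameter values. Our Proposition 5.6 follows her method of spanning normals, integral curves and grids, and removes that hypothesis. The invariant $\tau$ is a single-formula version of the patterns behind op-dimension (Guingona & Hill, 2015).

**Identifying ReLU networks.** Phuong & Lampert (2020), Rolnick & Kording (2020) and Grigsby et al. (2023) study when a real-valued network determines its weights. Like Rolnick and Kording, we read weights from places where two neurons switch together. We have only the decision boundary to work with.

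## 3 Contributions

- For every class, we prove that bounded information and $k<\tau$ parameters force an explicit positive error, which approaches $1/2$ as $k/\tau\to0$.
- For every semialgebraic class, we give a pruning rule that reaches $\tau$ real parameters with arbitrarily little information. The two results determine the trade-off exactly.
- We compute $\tau$ for fully connected ReLU networks of any depth and widths at least five.

## 4 Informally Stated Results & Implications

Precise statements are in Section 5 and proofs are in the appendices. We start from the bound that suggests a trade-off.

**Theorem 4.1** (Kumar et al., 2024, Theorem C.1, informal). *Suppose an index $W$, computed from $n$ samples $\mathcal D$, selects a class of VC dimension at most $k$. Then with high constant probability, every function in that class has generalization gap $\tilde O\big(\sqrt{(k+I(W;\mathcal D))/n}\big)$.*

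Fix a class $\mathcal H$. Let $k^*(I)$ be the fewest parameters with which the selected class can match $\mathcal H$ to any prescribed accuracy, on every distribution, subject to $I(W;\mathcal D)\le I$.

**Theorem 4.2** (Informal). *If $\mathcal H$ is semialgebraic, then*
$$k^*(I)=\tau(\mathcal H)\quad\text{for all }0<I<\infty,\qquad k^*(\infty)=0 .$$
*For a fully connected ReLU network with $E$ connections and widths at least five, $k^*(I)=E$ for all $0\le I<\infty$.*

The value at $I=\infty$ is immediate, since one can return a single empirical risk minimizer. For finite $I$, Theorem 4.1 can describe a matching pruner for such a network only when $k\ge E$.

### 4.1 Interpretation of $\tau$

Two examples show which parameters can be removed.

- The threshold $\mathbf 1[x\le a]$ has $\tau=1$. A sample confines $a$ to an interval, and a second sample generally gives a different interval.
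- The graphs $\mathbf 1[t=q(s)]$ of polynomials of degree less than $r$ have $r$ parameters. Here $\tau=0$, because distinct graphs share fewer than $r$ points. Two samples with enough distinct positive points recover the same $q$, so $q$ reveals little about which sample was drawn.

In the second example the data are needed: a semialgebraic class chosen without them requires all $r$ parameters (Appendix B.4).

Our proof shows that these two behaviors account for every semialgebraic class. The optimal pruner imposes the exact equations that the sample confirms twice, discards redundant parameters, and leaves the rest to training. For a network with a free output bias, the equations give no saving.

## 5 Theoretical Results

### 5.1 Preliminaries

A class $\mathcal H=\{h_\theta:\mathbb R^d\to\{0,1\}\}_{\theta\in\Theta}$ with $\Theta\subset\mathbb R^p$ is *semialgebraic* if $\Theta$ and $\{(x,\theta):h_\theta(x)=1\}$ are finite Boolean combinations of polynomial inequalities. ReLU networks are examples. We use four standard facts (van den Dries, 1998; Basu et al., 2006).

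- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(S2)** A semialgebraic set is a finite disjoint union of $C^1$ cells, each semialgebraically diffeomorphic to an open cube. Its boundary in $\mathbb R^q$ has dimension less than $q$, and is locally a $C^1$ hypersurface outside a set of dimension at most $q-2$. A semialgebraic map on an open subset of $\mathbb R^q$ is $C^1$ outside a closed set of dimension less than $q$. If its derivative has rank at most $k$ everywhere, its image has dimension at most $k$.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection that depends only on the set.
- **(S4)** A semialgebraic class with $k$ real parameters has at most $CN^k$ labelings of any $N$ points.

The constant $C$ and the complexity of each object produced (dimensions, number of polynomials, degrees) are bounded in terms of the complexity of the inputs.

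### 5.2 Notation

Write $\Pi_{\mathcal G}(N)$ for the largest number of labelings of $N$ points by $\mathcal G$, and
$$\mathrm{err}_P(\mathcal G)=\inf_{g\in\mathcal G}P(g(x)\ne y).$$
A distribution is *realizable* if some $h\in\mathcal H$ has zero error on it. Information is measured in nats. The binary entropy in bits is $\mathsf H$, with inverse taken in $[0,1/2]$.

**Definition 5.1.** A *$k$-parameter pruner* consists of a sample size $n$, a family of classes $\{\mathcal G_w\}$, and a randomized map $\mathcal D\mapsto W$. We require that for some $C$,
$$\Pi_{\mathcal G_w}(N)\le CN^k\qquad\text{for all }w\text{ and }N\ge1 .$$
Its *information on $P$* is $I(W;\mathcal D)$ for $\mathcal D\sim P^n$. It is *$\epsilon$-matching on $P$* if $\mathbb E\,\mathrm{err}_P(\mathcal G_W)\le\mathrm{err}_P(\mathcal H)+\epsilon$.

This covers classes of VC dimension $k$, by Sauer's lemma. By (S4) it also covers bounded-size ReLU networks with $k$ trainable parameters on top of arbitrary frozen features. The family may be infinite and need not lie inside $\mathcal H$. Training within $\mathcal G_W$ is free and perfect. A random initialization can be included in $W$, and the information is then $I(\mathbf m;\mathcal D\mid\mathrm{init})$ for the mask $\mathbf m$.

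**Definition 5.2.** $\mathcal H$ *contains $\ell$ independent thresholds* if for every $N$ there are points $x_{j,t}$, for $j\in[\ell]$ and $t\in[N]$, and hypotheses $h_a\in\mathcal H$, for $a\in\{0,\dots,N\}^\ell$, such that
$$h_a(x_{j,t})=\mathbf 1[t\le a_j].$$
Let $\tau(\mathcal H)$ be the supremum of such $\ell$.

Such a class has $\Pi_{\mathcal H}(\ell N)\ge(N+1)^\ell$. Hence $\Pi_{\mathcal H}(N)=O(N^k)$ implies $\tau\le k$, and in particular $\tau\le p$ for semialgebraic classes.

### 5.3 Lower Bound

**Theorem 5.3.** *Let $\mathcal H$ be any class containing $\ell$ independent thresholds, and let $0\le k<\ell$. Let $\mathcal P$ be the set of finitely supported realizable distributions. Every $k$-parameter pruner whose information is bounded on $\mathcal P$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{err}_P(\mathcal G_W)\ \ge\ \mathsf H^{-1}(1-k/\ell)\ >\ 0 .$$

The bound involves neither the sample size nor the information budget. By Pinsker's inequality it is at least $\frac12-\sqrt{k\ln2/(2\ell)}$.

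The main step shows that along any long random sequence of distributions, an algorithm with bounded information treats some late window almost exactly as it treats an earlier one. Write $Q_P$ for its output law on $P^n$, and $\mu_A=|A|^{-1}\sum_{t\in A}\mu_t$.

**Lemma 5.4.** *For all $n$, $I<\infty$ and $\eta>0$ there is $T$ with the following property. Take a randomized algorithm that maps $n$ examples from a finite domain to a finite set. Take a random sequence of distributions $\mu_1,\dots,\mu_T$ such that the algorithm always has information at most $I$ on every $\mu_A$. Then there are nonrandom nonempty sets $A,A'\subset[T]$ with $\max A<\min A'$ and*
$$\mathbb E\,\mathrm{TV}(Q_{\mu_A},Q_{\mu_{A'}})\le9\sqrt\eta .$$

We apply this to successive stages of $\ell$ binary searches. A class chosen from early stages knows nothing about the answers in later stages, and $k<\ell$ parameters are too few to fit them.

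### 5.4 Main Result

**Theorem 5.5.** *Let $\mathcal H$ be semialgebraic and $\tau=\tau(\mathcal H)$. For all $\epsilon,I>0$ there is a $\tau$-parameter pruner that is $\epsilon$-matching and has information at most $I$ on every distribution, realizable or not. Each $\mathcal G_w$ is a union of boundedly many semialgebraic classes with at most $\tau$ real parameters. For fixed $\mathcal H$, the sample size is polynomial in $1/\epsilon$ and $1/I$.*

*Together with Theorem 5.3, this gives $k^*(I)=\tau$ for $0<I<\infty$.*

For $\theta\in Z\subset\Theta$, call an input $x$ *settled at $\theta$ in $Z$* if $\theta'\mapsto h_{\theta'}(x)$ is constant on a neighborhood of $\theta$ in $Z$. The geometric part of the proof shows that $\tau$ parameters reproduce all settled labels.

**Proposition 5.6.** *For every semialgebraic $Z\subset\Theta$ there is a finite union $\mathcal G_Z$ of semialgebraic classes with at most $\tau$ real parameters such that, for each $\theta\in Z$, some $g\in\mathcal G_Z$ agrees with $h_\theta$ on all inputs settled at $\theta$ in $Z$. The complexity of $\mathcal G_Z$ is bounded in terms of those of $\mathcal H$ and $Z$.*

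The statistical part chooses, with little information, a set $Z$ in which almost the whole sample is settled at an empirical risk minimizer. For ordinary networks this choice is unnecessary.

**Corollary 5.7.** *Let $\mathcal H=\{\mathbf 1[F(x,\theta)+b>0]:\theta\in\Theta,\ b\in\mathbb R\}$, where $F$ is semialgebraic and continuous in $\theta$. Then $\Pi_{\mathcal H}(N)\asymp N^{\tau}$, and $k^*(I)=\tau$ for $0\le I<\infty$. Thus a data-agnostic pruner is optimal.*

**Theorem 5.8.** *Let $\mathcal H=\{\mathbf 1[F(x,\theta)>0]\}$, where $F$ is a fully connected ReLU network with biases and one linear output. Suppose the input layer and all hidden layers have width at least five. Then $\tau(\mathcal H)$ equals the number $E$ of connections.*

**Corollary 5.9.** *Let labels come from such a network, and fix any $s$ and any $k<E$. Suppose a mask keeps at most $s$ connections of a randomly initialized ReLU host, which may be infinite, and marks $k$ surviving weights or biases as trainable. The rest stay frozen. If $I(\mathbf m;\mathcal D\mid\mathrm{init})$ is bounded over realizable distributions, then the worst-case expected error after optimal training is at least $\mathsf H^{-1}(1-k/E)$.*

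Indeed, (S4) makes this a $k$-parameter pruner, so Theorems 5.3 and 5.8 apply.

### 5.5 Discussion

**The saturating example.** Kumar et al. (2024) construct a wide random network in which mask information does take the place of trained weights. Their construction fixes one Gaussian distribution, whose samples are well separated. Corollary 5.9 shows that this exchange cannot be made uniformly over distributions.

**Why an infinite host matters.** Bounded mutual information is much weaker than a bounded number of masks. The law of the mask may depend on $P$ in arbitrary detail, and only its dependence on the particular sample is charged. Theorem 5.5 uses this freedom, and it is why Theorem 5.3 needs more than counting.

**Limitations.** The lower bound is a worst-case statement. Its hard distributions come from Ramsey's theorem and require enormous precision, so it makes no prediction for fixed-precision benchmarks. The pruner of Theorem 5.5 uses empirical risk minimization, is not claimed to be efficient, and may return functions outside $\mathcal H$. We do not determine the optimal error for $0<k<\tau$, or $k^*(0)$ beyond Corollary 5.7. The upper bound is proved only for semialgebraic classes.

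## Appendix A. Proof of Theorem 5.3

### A.1 Inner products do not detect interleaving

The following is a finite form of the stability of Hilbert space, in the sense of Krivine & Maurey (1981).

**Lemma A.1.** *For all $s,M$ and $\eta>0$ there is $T$ with the following property. Given unit vectors $u_S$ in a real Hilbert space, indexed by the $s$-subsets of $[T]$, there is $Y\subset[T]$ of size $M$ such that $\|u_S-u_{S'}\|^2$ varies by at most $\eta$ over disjoint $S,S'\subset Y$.*

*Proof.* Fix a large integer $r$ and a small $\zeta>0$. Divide $[-1,1]$ into intervals of length at most $\zeta$. Color each $2s$-subset of $[T]$ by listing the interval containing $\langle u_S,u_{S'}\rangle$ for every ordered pair of its $s$-subsets, identified by their positions.

For large $T$, Ramsey's theorem gives a monochromatic set of any prescribed size. Remove its largest $2s$ elements and call the rest $Y_0$. Any union $S\cup S'\subset Y_0$ can be padded to size $2s$ with removed elements. So the interval containing $\langle u_S,u_{S'}\rangle$ depends only on the order type of $(S,S')$. Call its left endpoint the *value* of that type.

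Consider two types of disjoint pairs that differ by exchanging an element of $S$ with an adjacent element of $S'$. Inside $Y_0$, fix $S'$ and the other $s-1$ elements of $S$, leaving $r$ free positions immediately on each side of that element of $S'$. Placing the last element of $S$ in these positions gives vectors $a_1,\dots,a_{2r}$.

The pairs of index sets of $(a_i,a_j)$, $i<j$, all have one order type. So for some $c\in[-1,1]$ we have $|\langle a_i,a_j\rangle-c|\le\zeta$ whenever $i\ne j$. Put $\sigma_i=1$ for $i\le r$, $\sigma_i=-1$ otherwise, and $\Delta=r^{-1}\sum_i\sigma_ia_i$. Since $\sum_i\sigma_i=0$,
$$\|\Delta\|^2=r^{-2}\sum_{i,j}\sigma_i\sigma_j\big(\langle a_i,a_j\rangle-c\big)\le 4/r+4\zeta .$$
The difference between the values of our two types is within $\zeta$ of $\langle\Delta,u_{S'}\rangle$. Its magnitude is therefore at most $\zeta+2\sqrt{1/r+\zeta}$.

Any two types of disjoint pairs are joined by at most $s^2$ exchanges, and $\|u_S-u_{S'}\|^2=2-2\langle u_S,u_{S'}\rangle$. Taking $1/r$ and $\zeta$ small enough, any $M$-subset $Y\subset Y_0$ works. ∎

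### A.2 Proof of Lemma 5.4

**Averaging.** This step is the soft covering argument of Wyner (1975). Let $K(w\mid\mathcal D)$ be the algorithm's kernel. Take $P$ on which the information is at most $I$, and write $Q=Q_P$.

The negative part of $\log\big(K(W\mid\mathcal D)/Q(W)\big)$ has mean at most $1$. So this logarithm exceeds $B=(I+1)/\eta$ with probability at most $\eta$. Split $K=K'+K''$, where $K'$ keeps the entries with $K(w\mid\mathcal D)\le e^BQ(w)$. Then
$$\mathbb E\|K''\|_1\le\eta,\qquad \operatorname{Var}K'(w\mid\mathcal D)\le e^BQ(w)^2 .$$
Let $\bar K$ be the average of $K$ over $m=\lceil e^B/\eta^2\rceil$ independent samples. It is a function of $s=nm$ examples, and
$$\mathbb E\|\bar K-Q_P\|_1\le2\eta+\sqrt{e^B/m}\le3\eta.\tag{1}$$

**Passing to index sets.** Condition on $(\mu_t)$. For an $s$-set $S\subset[T]$, let $R_S$ be the mean of $\bar K$ when its input is one independent draw from each $\mu_t$, $t\in S$, in uniformly random order.

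Let $|A|=2s^2$. We can sample from $\mu_A$ by drawing a uniform $t\in A$ and then an example from $\mu_t$. In $s$ draws the indices are distinct with probability at least $3/4$. Conditioning on this event in (1) and using convexity gives
$$\operatorname{avg}_{S\subset A}\|R_S-Q_{\mu_A}\|_1\le4\eta .$$

View $u_S=\sqrt{R_S}$ and $q_A=\sqrt{Q_{\mu_A}}$ as unit vectors for the inner product $\mathbb E\sum_wu(w)v(w)$, where the expectation is over $(\mu_t)$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\operatorname{avg}_{S\subset A}\|u_S-q_A\|^2\le4\eta\qquad\text{whenever }|A|=2s^2.\tag{2}$$

**Separating the windows.** Apply Lemma A.1 with $M=4s^2$, and let $A,A'$ be the lower and upper halves of $Y$. By (2), a uniformly random disjoint pair $S,S'\subset A$ has mean squared distance $\|u_S-u_{S'}\|^2$ at most $16\eta$. So every disjoint pair in $Y$ has squared distance at most $17\eta$.

Using (2) again, choose $S\subset A$ and $S'\subset A'$ whose vectors lie within $2\sqrt\eta$ of $q_A$ and $q_{A'}$ respectively. Then
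$$\|q_A-q_{A'}\|\le(4+\sqrt{17})\sqrt\eta\le9\sqrt\eta .$$
The inequality $\mathrm{TV}(Q,Q')\le\|\sqrt Q-\sqrt{Q'}\|_2$ and Jensen's inequality finish the proof. ∎

### A.3 The hard distributions

Fix $0<\epsilon<\mathsf H^{-1}(1-k/\ell)$, $\eta>0$ and an integer $b$. Take $T$ from Lemma 5.4. Take the points of Definition 5.2 with $N=2^{Tb}-1$. Replace $W$ by the restriction of $\mathcal G_W$ to these points. This leaves finitely many outputs and does not increase the information.

Choose $a\in\{0,\dots,N\}^\ell$ uniformly, and run binary search for each $a_j$. Round $i$ queries $x_{j,t}$, where the binary digits of $t$ are the first $i-1$ digits of $a_j$, then a one, then zeros. The label $h_a(x_{j,t})$ is the $i$th digit of $a_j$.

Group the rounds into $T$ consecutive blocks of length $b$. Let $\mu_t$ be uniform on the $\ell b$ labeled queries in block $t$. Every $\mu_A$ is realized by $h_a$, so Lemma 5.4 gives windows $A,A'$.

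Given $a$, draw $W\sim Q_{\mu_A}$. Fix $t\in A'$, and condition on $W$ and all digits before block $t$. The digits in block $t$ remain independent fair bits. Its queries lie in a known set of fewer than $\ell2^b$ points, on which $\mathcal G_W$ has at most $C(\ell2^b)^k$ labelings. Each query is determined before its label is drawn, so each fixed labeling makes $\mathrm{Bin}(\ell b,1/2)$ mistakes. Hence
$$\mathbb P\big(\mathrm{err}_{\mu_t}(\mathcal G_W)\le\epsilon\big)\le C\ell^k\,2^{kb-(1-\mathsf H(\epsilon))\ell b}=:\delta_b .$$
Our choice of $\epsilon$ makes $\delta_b\to0$ as $b\to\infty$.

An infimum of averages is at least the average of the infima. So $\mathbb E\,\mathrm{err}_{\mu_{A'}}(\mathcal G_W)\ge\epsilon(1-\delta_b)$. Drawing $W$ from $Q_{\mu_{A'}}$ instead changes this expectation by at most $9\sqrt\eta$.

Thus for some $a$, the pruner has expected error at least $\epsilon(1-\delta_b)-9\sqrt\eta$ on $P=\mu_{A'}$. Let $b\to\infty$, $\eta\to0$ and $\epsilon\uparrow\mathsf H^{-1}(1-k/\ell)$. ∎

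## Appendix B. Proof of Theorem 5.5

### B.1 Proof of Proposition 5.6

We induct on $q=\dim Z$. For finite $Z$, take the functions $h_\theta$ themselves. An input settled at $\theta$ in $Z$ remains settled in any subset containing $\theta$. So by (S2) we may treat cells separately and assume $Z=(0,1)^q$. Interiors, closures and boundaries below are relative to $Z$.

Define
$$S_x=\{\theta:h_\theta(x)=1\},\qquad U_x=\operatorname{int}\operatorname{cl}S_x,\qquad g_\theta(x)=\mathbf 1[\theta\in U_x].$$
Then $U_x=\operatorname{int}\operatorname{cl}U_x$. The input $x$ is settled exactly when $\theta$ lies outside the nowhere dense set $\partial S_x$, and in that case $g_\theta(x)=h_\theta(x)$. By (S1) and (S3), there is a semialgebraic $\pi:Z\to Z$ such that $g_{\pi(\theta)}=g_\theta$ and $\pi(\theta)$ depends only on the function $g_\theta$.

Call a unit vector $\nu$ a *normal at $\theta$* if some $x$ has the following property. For every $\eta>0$ and all sufficiently small $u$ with $|\langle\nu,u\rangle|>\eta|u|$,
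$$\theta+u\in U_x\iff\langle\nu,u\rangle>0 .$$
Let $\mathcal N(\theta)$ be the span of the normals, and let $\Xi(\theta)$ be the orthogonal projection onto $\mathcal N(\theta)^\perp$. The map $\Xi$ is semialgebraic by (S1). Choose an open semialgebraic $O\subset Z$, with $\dim(Z\setminus O)<q$, on which $\pi$ and $\Xi$ are $C^1$. On $O$, the integer $\dim\mathcal N=q-\operatorname{tr}\Xi$ is locally constant.

**Claim 1.** *On $O$, $\dim\mathcal N\le\tau$.*

Suppose $\dim\mathcal N=\ell\ge1$ on an open ball $\Omega\subset O$, and fix $N$. For a rational $q\times\ell$ matrix $V$ and rational $\rho>0$, let $\Gamma_{V,\rho}$ be the set of $\theta\in\Omega$ that admit inputs $x_1(\theta),\dots,x_\ell(\theta)$ with
$$\theta+\lambda(Vz+u)\in U_{x_j(\theta)}\iff z_j>0\tag{3}$$
whenever $0<\lambda<\rho$, $|u|<\rho$, $z\in[-N,N]^\ell$ and $|z_j|\ge1/2$.

These countably many sets cover $\Omega$. Indeed, given $\theta$, take independent normals $\nu_1,\dots,\nu_\ell$. Choose $V$ so that $|\langle\nu_j,Vz\rangle-z_j|\le1/8$ on the cube. For $|u|\le1/8$, the vector $Vz+u$ has bounded norm. Its inner product with $\nu_j$ has the sign of $z_j$ and magnitude at least $1/4$. So (3) holds for small $\rho$.

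By Baire's theorem, some $\Gamma_{V,\rho}$ is dense in a ball around a point $c\in\Omega$. Fix a sufficiently small $\lambda<\rho$. For each $j\in[\ell]$ and $t\in[N]$, choose $\theta_{j,t}\in\Gamma_{V,\rho}$ at distance less than $\lambda\rho/2$ from $c+\lambda(t-\frac12)Ve_j$. Set $x_{j,t}=x_j(\theta_{j,t})$.

For $a\in\{0,\dots,N\}^\ell$, choose $\theta_a$ at distance less than $\lambda\rho/2$ from $c+\lambda Va$, outside all the sets $\partial S_{x_{j,t}}$. Applying (3) at $\theta_{j,t}$ with $z=a-(t-\frac12)e_j$ gives
$$h_{\theta_a}(x_{j,t})=g_{\theta_a}(x_{j,t})=\mathbf 1[t\le a_j].$$
Since $N$ was arbitrary, $\ell\le\tau$.

**Claim 2.** *On $O$, $\mathcal N(\theta)^\perp\subset\ker D\pi(\theta)$.*

Take $\theta_0\in O$ and a nonzero $\xi_0\in\mathcal N(\theta_0)^\perp$. The vector field $\xi(\theta)=\Xi(\theta)\xi_0$ is $C^1$ and equals $\xi_0$ at $\theta_0$. Choose a flow box around $\theta_0$, that is, $C^1$ coordinates $(-1,1)\times(-1,1)^{q-1}$ in which the trajectories are the segments in the first direction.

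Fix $x$, and consider a point of the box where $\partial U_x$ is locally a $C^1$ hypersurface. Each of the two local sides lies wholly inside or wholly outside $U_x$. At least one is inside, since the point is on the boundary. They cannot both be inside, since $U_x=\operatorname{int}\operatorname{cl}U_x$. So the inward unit normal is a normal in our sense, and $\xi$ is tangent to the hypersurface.

The projection along trajectories, restricted to the hypersurface, is thus critical everywhere. By Sard's theorem for $C^1$ maps in equal dimensions, its image is null. The rest of $\partial U_x$ has dimension at most $q-2$ and also has null image. So almost every trajectory misses $\partial U_x$. (When $q=1$, a nonzero $\xi$ cannot be orthogonal to a normal, so the box contains no boundary point.)

Now let $\theta\in U_x$ lie in the box. All nearby trajectories meet the open set $U_x$, so almost all of them lie inside it. An open tube around the trajectory of $\theta$ is then contained in $\operatorname{cl}U_x$, and hence in $U_x$.

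The box does not depend on $x$. So $g_\theta$ is constant along trajectories, and therefore so is $\pi$. This gives $D\pi(\theta_0)\xi_0=0$.

**Conclusion.** The claims show that $D\pi$ has rank at most $\tau$ on $O$, so $\dim\pi(O)\le\tau$. Decompose $\pi(O)$ into cells and set
$$\mathcal G_Z=\{g_\theta:\theta\in\pi(O)\}\cup\mathcal G_{Z\setminus O},$$
using induction for the second term. The recursion has depth at most $p$, and the objects defining $\mathcal G_Z$ come from (S1)–(S3). This bounds its complexity. ∎

### B.2 The pruner

Let $h_\theta(x)$ be determined by the signs of polynomials $f_1(x,\theta),\dots,f_J(x,\theta)$. All the polynomials $f_j(x,\cdot)$ lie in one vector space of finite dimension $r$. For a subspace $L$, put
$$\Theta_L=\{\theta\in\Theta:f(\theta)=0\text{ for all }f\in L\},\qquad\mathcal G_L=\mathcal G_{\Theta_L}.$$
The sets $\Theta_L$ have uniformly bounded complexity. By Proposition 5.6 and (S4), $\Pi_{\mathcal G_L}(N)\le CN^\tau$ uniformly in $L$. Moreover, $\mathcal H$ and all the $\mathcal G_L$ consist of indicators of sets of bounded complexity. They therefore lie in a single class $\mathcal U$ of finite VC dimension.

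**Selecting equations.** Given $n_0$ examples, choose an empirical risk minimizer $\hat\theta$, measurably by (S3). Start with $R_0=[n_0]$ and repeat the following for $t=0,1,\dots$:

1. Let $L_t$ be the span of the $f_j(x_i,\cdot)$ with $i\in R_t$ and $f_j(x_i,\hat\theta)=0$.
2. Choose the lexicographically first basis among these polynomials.
3. Delete from $R_t$ the sample indices used in that basis, giving $R_{t+1}$.

Return $L=L_t$ for the first $t$ with $L_{t+1}=L_t$. The dimension drops at every earlier step, so $t\le r$ and $|R_t|\ge n_0-r^2$.

**Accuracy.** We have $\hat\theta\in\Theta_L$. For $i\in R_t$, each $f_j(x_i,\cdot)$ is either nonzero at $\hat\theta$ or identically zero on $\Theta_L$. So $x_i$ is settled at $\hat\theta$ in $\Theta_L$. Hence some $g\in\mathcal G_L$ agrees with $h_{\hat\theta}$ on all but $r^2$ examples. Uniform convergence over $\mathcal U$ gives
$$\mathbb E\,\mathrm{err}_P(\mathcal G_L)\le\mathrm{err}_P(\mathcal H)+r^2/n_0+O(n_0^{-1/2}).\tag{4}$$

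**The output law.** For a set $a$ of at most $r$ pairs $(i,j)$, let $Z_a$ be the span of the corresponding $f_j(x_i,\cdot)$. There are at most $M=(n_0J+1)^r$ such sets.

By construction, $L=Z_a=Z_{a'}$ for some $a,a'$ that use disjoint sample indices. For each fixed such pair, $Z_a$ and $Z_{a'}$ are independent. Independent variables can coincide only at atoms, up to a null event, so $L$ is discrete. Writing $p_w=\mathbb P(L=w)$, a union bound gives
$$p_w\le\Big(\sum_a\mathbb P(Z_a=w)\Big)^2,\qquad\text{so}\qquad\sum_w\sqrt{p_w}\le M.\tag{5}$$

**Making the information small.** Run this rule on $m$ independent batches, and let $W$ be the output of a uniformly chosen batch. Then $W$ has the law of $L$, so (4) still holds.

Let $\hat p$ be the empirical law of the $m$ outputs, and let $L^{(1)}$ be the first output. By symmetry, Jensen's inequality, the bound $\log(1+z)\le\sqrt z$, and (5),
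$$I(W;\mathcal D)=\sum_wp_w\,\mathbb E\Big[\log\frac{\hat p_w}{p_w}\,\Big|\,L^{(1)}=w\Big]\le\sum_wp_w\log\Big(1+\frac1{mp_w}\Big)\le\frac M{\sqrt m}.$$
Taking $n_0=O(\epsilon^{-2})$ and $m=\lceil M^2/I^2\rceil$ proves Theorem 5.5. ∎

### B.3 Proof of Corollary 5.7

On any finite set of inputs, decreasing $b$ slightly preserves all labels and makes every value $F(x,\theta)+b$ nonzero. By continuity, all these inputs are then settled in $\Theta\times\mathbb R$. So
$$\Pi_{\mathcal H}(N)\le\Pi_{\mathcal G_{\Theta\times\mathbb R}}(N)=O(N^\tau).$$
The reverse bound follows from Definition 5.2. Always returning $\mathcal H$ is therefore a $\tau$-parameter pruner with zero information. Theorem 5.3 shows that it is optimal. ∎

### B.4 Polynomial graphs need the data

Let $\mathcal H$ be the second example of Section 4.1. Let $\mathcal G$ be a random class, independent of the data, that is a finite union of semialgebraic classes with $k<r$ real parameters. We show that its worst-case expected error is at least $1/2$.

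Give $q$ independent Gaussian coefficients. Let $P_{q,\delta}$ draw $s$ uniformly from $[0,1]$ and return $((s,q(s)),1)$ or $((s,q(s)+\delta),0)$ with equal probability. Let $\lambda(g)$ be the measure of the $s$ at which $g$ labels these two points differently. Then $g$ has error at least $(1-\lambda(g))/2$.

Draw $s_1,\dots,s_r$ independently and uniformly. Consider the vectors $(t_1,\dots,t_r)$ for which some $g\in\mathcal G$ has $g(s_i,\cdot)$ discontinuous at $t_i$ for every $i$. Each $g$ contributes finitely many vectors. So this semialgebraic set has dimension at most $k$, and its closure is null in $\mathbb R^r$.

Almost surely, $(q(s_i))_i$ lies outside that closure. For small $\delta$, no $g$ then separates all $r$ pairs of points. By dominated convergence, $\mathbb E\sup_g\lambda(g)^r\to0$ as $\delta\to0$, which proves the claim. ∎

## Appendix C. Proof of Theorem 5.8

Let $H$ be the number of hidden neurons, so that $p=E+H+1$. There are $H+1$ positive rescalings that preserve the classifier. One multiplies the output. Each of the others multiplies a hidden neuron's incoming weights and bias by $\lambda$ and divides its outgoing weights by $\lambda$.

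Using these, we can put every bias in $\{0,\pm1\}$. So $\mathcal H$ is a finite union of classes with $E$ parameters, and (S4) gives $\tau\le E$. It remains to prove $\tau\ge E$.

### C.1 Reduction to a rank computation

Given $\theta^0$, let $X^*$ be the set of inputs at which $F(x,\theta^0)=0$, no hidden preactivation vanishes, and $\nabla_xF\ne0$. Suppose $x^{(1)},\dots,x^{(E)}\in X^*$ have linearly independent gradients $\nabla_\theta F$.

Choose directions $v_j$ along which $F$ has negative derivative at $x^{(j)}$. By the implicit function theorem, for small $s$ and for $\theta$ near $\theta^0$,
$$F(x^{(j)}+sv_j,\theta)>0\iff s<s_j(\theta),$$
where $\nabla s_j(\theta^0)$ is a nonzero multiple of $\nabla_\theta F(x^{(j)},\theta^0)$. The map $(s_1,\dots,s_E)$ is a submersion at $\theta^0$, so its image contains a cube around $0$. Placing $N$ points on each of the $E$ short segments gives $E$ independent thresholds.

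It therefore suffices to find $\theta^0$ at which the gradients $\nabla_\theta F(x,\theta^0)$, $x\in X^*$, span a space of dimension at least $E$.

### C.2 A network in which every two neurons meet on the decision boundary

For a set $J$ of hidden neurons, let $F_J$ be the output when the neurons in $J$ return zero and all other activations are the identity. It is affine in $x$ and polynomial in $\theta$. In the linear network with $J=\emptyset$, let $z_u(x)$ be the preactivation of $u$. Let $c_u$ be the derivative of the output with respect to the value returned by $u$. Then
$$F_{\{u\}}=F_\emptyset-c_uz_u,\qquad F_{\{u,v\}}=F_\emptyset-c_uz_u-c_v(z_v-w_{vu}z_u).\tag{6}$$
Here $v$ is either in the layer after $u$, with connecting weight $w_{vu}$, or in the same layer, with $w_{vu}=0$.

We use the moment curve construction of neighborly polytopes. Assign distinct positive numbers $t_u$ to the hidden neurons. We choose $\theta^0$ so that
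$$z_u(x)=x_1+t_ux_2+t_u^2x_3+t_u^3x_4+t_u^4+t_u^5x_5,\qquad F_\emptyset(x)=x_5 .$$
By Descartes' rule of signs, any five of the gradients $\nabla z_u$ are independent. So every affine function of $x_1,\dots,x_5$ is a constant plus a linear combination of the $z_u$ in any one layer. The required weights therefore exist.

We can also arrange that every $c_u\ne0$. In each layer, the vector $c$ solves $\sum_uc_u\nabla z_u=e_5$. The solution supported on any given five neurons has five nonzero entries, because any four vectors $(1,t_u,t_u^2,t_u^3)$ are independent. So a generic solution $c^*$ has no zero entry.

Use such a solution for the output weights, and work backwards through the layers. To replace a layer's vector $c$ by $c^*$, add $(c^*-c)/c_v$ to the incoming weights of one neuron $v$ in the next layer, and correct its bias. This leaves $z_v$ unchanged.

Now take $u\ne v$ in the same layer or in consecutive layers. Set $x_5=0$ and choose $x_1,\dots,x_4$ so that
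$$x_1+tx_2+t^2x_3+t^3x_4+t^4=(t-t_u)^2(t-t_v)^2 .$$
At this input, $z_u=z_v=F_\emptyset=0$ and every other preactivation is positive. The gradients of $z_u,z_v,F_\emptyset$ are independent, so these three functions can be given arbitrary small values nearby.

Given $J\subset\{u,v\}$, choose small $z_u,z_v$ so that the neurons in $J$ have negative preactivation and all others have positive preactivation. Then use (6) to choose $F_\emptyset$ so that $F_J=0$. It follows that $X^*$ contains a nonempty relatively open piece of the hyperplane $\{F_J=0\}$, near which $F=F_J$ for all $\theta$ close to $\theta^0$.

### C.3 Only rescalings preserve the boundary

Let $\dot\theta$ be orthogonal to $\nabla_\theta F(x,\theta^0)$ for all $x\in X^*$. Dots denote derivatives in this direction. For each $J$ above, the affine function $\dot F_J$ vanishes on an open piece of $\{F_J=0\}$. So
$$\dot F_J=\beta_JF_J$$
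for some scalar $\beta_J$.

The rescaling directions satisfy the same orthogonality. Subtracting a multiple of the output rescaling, we may assume $\dot F_\emptyset=0$. Rescaling $u$ changes $c_u$ but no other $c_v$ and no $F_J$. Since $c_u\ne0$, we may also assume $\dot c_u=0$ for every $u$.

For $u\ne v$ in the same layer, (6) gives $\dot F_{\{u,v\}}=\dot F_{\{u\}}+\dot F_{\{v\}}$, that is,
$$\beta_{\{u,v\}}(F_\emptyset-c_uz_u-c_vz_v)=\beta_{\{u\}}(F_\emptyset-c_uz_u)+\beta_{\{v\}}(F_\emptyset-c_vz_v).$$
The coefficients of $z_u$ and $z_v$ show that the three scalars are equal. The coefficient of $F_\emptyset$ then shows that they are zero. Hence $\dot z_u=0$ for every $u$.

For $v$ in the layer after $u$, (6) now gives
$$c_v\dot w_{vu}z_u=\beta_{\{u,v\}}F_{\{u,v\}} .$$
The coefficient of $F_\emptyset$ forces $\beta_{\{u,v\}}=0$, so $\dot w_{vu}=0$.

The first-layer weights and biases have derivative zero because $\dot z_u=0$. So do the output weights, because $\dot c_u=0$. The remaining biases then have derivative zero because $\dot z_v=0$ and $\dot F_\emptyset=0$.

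Thus the original $\dot\theta$ lies in the span of the $H+1$ rescaling directions. The gradients therefore span a space of dimension at least $p-H-1=E$. ∎
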